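\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[letterpaper,margin=3.2cm]{geometry}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\sfN}{\mathsf{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rd}{\mathrm{d}}
\DeclareMathOperator{\sech}{sech}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Equivalence of Interpolation Schedules]{A Change-of-Variables Proof of the Statistical Equivalence of Interpolation Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setcounter{tocdepth}{1}

\begin{abstract}
Chen, Vanden-Eijnden and Xu showed that the path-space Kullback--Leibler divergence between an exact and an estimated generative diffusion, once minimized over the diffusion coefficient, does not depend on the scalar interpolation schedule. They compute the minimum for each schedule and find that the schedule cancels. We prove the equivalence without computing the divergence: one application of the product rule shows that all schedules pose the same minimization problem. This argument needs neither Girsanov's theorem, nor the Fokker--Planck equation, nor the minimizer, and it applies to every $f$-divergence. The optimal coefficient and the minimum then follow from a single equation that contains no schedule. We also give short proofs of their Lipschitz-optimal schedules for Gaussians and Gaussian mixtures.
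\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Context}
A generative diffusion built on a learned score has two free ingredients. One is the schedule along which noise is exchanged for data, and the other is the amount of fresh noise injected during sampling. Chen, Vanden-Eijnden and Xu \cite{CVX} found that, once the second is optimized, the first has no effect on the Kullback--Leibler (KL) error in path space. This result, \cite[Proposition 2.5]{CVX}, is their reason for choosing schedules on numerical grounds, and we regard it as the main theorem of their paper. Our purpose is to give it a simpler proof.

\subsection{Basics of stochastic interpolants}
Let $x_1\sim\mu^*$ be a random vector in $\bR^d$ with finite second moment, and let $z\sim\sfN(0,\mathrm I)$ be independent of it. The stochastic interpolant \cite{ABV} with schedule $(\alpha,\beta)$ is
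\[
I_t=\alpha_tz+\beta_tx_1=\beta_t(x_1+\eta_tz),\qquad \eta_t=\alpha_t/\beta_t .
\]
Write $\rho_t$ for its density and $b_t(x)=\bE[\dot I_t\mid I_t=x]$ for its drift. Each diffusion coefficient $\epsilon_t\ge0$ gives a generative SDE
\begin{equation}\label{eq-generative}
\rd X_t=\big(b_t+\epsilon_t\nabla\log\rho_t\big)(X_t)\,\rd t+\sqrt{2\epsilon_t}\,\rd W_t .
\end{equation}
Its drift is determined by the score $\nabla\log\rho_t$, which in practice is replaced by an estimator. The quantity of interest, $\KL^\star(\alpha,\beta)$, is the divergence between the exact and the estimated path laws, minimized over $\epsilon$.

\subsection{This work}
The derivation in \cite{CVX} identifies the marginals of \eqref{eq-generative} by the Fokker--Planck equation, applies Girsanov's theorem, minimizes over $\epsilon$, rescales the scores, and changes variables in the resulting integral. The equivalence appears only at the last step and depends on all the others. We change variables in the SDE instead.
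\begin{itemize}
\item In Section~\ref{sec-equivalence}, we obtain the equivalence from the product rule and the invariance of KL under bijections. The proof does not even use that $\nabla\log\rho_t$ is a score.
\item In Section~\ref{sec-value}, we find the optimal $\epsilon$ and the value of $\KL^\star$. Only this step uses the two standard tools named above, and no schedule enters the calculation. We also correct a factor of $2$ in the formula of \cite{CVX}.
\item In Section~\ref{sec-lip}, which is independent of the main theorem, we reprove the two optimal designs of \cite{CVX}. For Gaussians, we remove the restriction on the spectrum. For mixtures, we replace the variational calculation by one differentiation and obtain global optimality.
\end{itemize}
The treatment of path measures in \cite{CVX} is deliberately formal. Our two appendices supply routine details that are left aside there. Neither is used in Section~\ref{sec-equivalence}.

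\subsection{Related work}
The change of variables itself is well known. Kingma et al.\ \cite{Kingma} used the signal-to-noise ratio as time to show that continuous-time diffusion models, and their variational bounds, are insensitive to the noise schedule. Karras et al.\ \cite{Karras} wrote samplers in terms of the noise level, with an adjustable Langevin term. A similar transformation links diffusion models to stochastic localization \cite{Montanari,Benton}. The KL-optimal diffusion coefficient appears in \cite{SiT,Forecast}.

The closest work is that of Damsholt, Frellsen and Ditlevsen \cite{DFD}. Their Section~5 converts paths of the exact SDE from one schedule to another for any diffusion coefficient, and our identity \eqref{eq-product} is a form of that conversion. They also extend the equivalence to point-mass schedules, stating it for the minimum identified in their Section~4. Chen and Vanden-Eijnden \cite{CV} prove a point-source version by Girsanov's theorem and pointwise minimization. Our contribution is to apply the conversion to the exact and the estimated SDE together, before optimizing. It then identifies the optimization problems, which need not be solved in order to be compared.

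On the numerical side, the Cauchy--Schwarz bound of Section~\ref{sec-lip} is the one used for Gaussians in \cite{CVX}, and constant-speed parametrizations also guide \cite{Tsimpos}. See \cite{Claustre,Becker} for more recent work on Gaussian schedules.

\section{Statistical Equivalence by a Change of Variables in Path Space}

\subsection{The exact and the estimated SDE}
We first fix the objects that enter the statement.

\begin{definition}
A schedule is a pair of positive functions $\alpha,\beta\in C^1((0,1))$ such that $\eta=\alpha/\beta$ maps $(0,1)$ onto $(0,\infty)$ with $\dot\eta<0$. A diffusion coefficient is a locally bounded Borel function $\epsilon:(0,1)\to[0,\infty)$. We set
\[
\epsilon^\star_t=\alpha_t^2\Big(\frac{\dot\beta_t}{\beta_t}-\frac{\dot\alpha_t}{\alpha_t}\Big)=-\beta_t^2\eta_t\dot\eta_t>0 .
\]
\end{definition}

This covers all schedules of \cite[Definition 2.1]{CVX}, for which $\alpha$ decreases from $1$ to $0$ and $\beta$ increases from $0$ to $1$.

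Let $q_\eta$ be the density of $x_1+\eta z$ and put $S_\eta=\nabla\log q_\eta$, so that $\nabla\log\rho_t(x)=\beta_t^{-1}S_{\eta_t}(x/\beta_t)$. Differentiating the Gaussian kernel gives Tweedie's formula $\eta S_\eta(y)=-\bE[z\mid x_1+\eta z=y]$. Since $\dot I_t=(\dot\beta_t/\beta_t)I_t+\beta_t\dot\eta_tz$, equation \eqref{eq-generative} is the case $F=S$ of
\begin{equation}\label{eq-sde}
\rd X_t=\Big(\frac{\dot\beta_t}{\beta_t}X_t+\frac{\epsilon^\star_t+\epsilon_t}{\beta_t}\,F_{\eta_t}\Big(\frac{X_t}{\beta_t}\Big)\Big)\rd t+\sqrt{2\epsilon_t}\,\rd W_t .
\end{equation}
The estimated SDE is the case $F=\hat S$, where the score estimator is written as $\hat s_t(x)=\beta_t^{-1}\hat S_{\eta_t}(x/\beta_t)$. As in \cite{CVX}, schedules are compared with $\hat S$ held fixed.

Call a time-dependent Borel vector field \emph{regular} if, on compact sets, it is bounded and Lipschitz in space uniformly in time. The field $S$ is smooth, hence regular. So that the estimated path law is defined, we assume that $\hat S$ is regular and that the estimated SDE does not explode; linear growth of $\hat S$ suffices. The exact SDE never explodes, as Section~\ref{sec-value} will show in passing.

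\subsection{The KL in path space}
The coefficients of \eqref{eq-sde} can be singular at the endpoints. For the schedules of \cite{CVX}, $\epsilon^\star$ is not even integrable at $t=0$. We therefore define the divergence by exhaustion. For $J=[a,b]\subset(0,1)$, let $\bP_J$ and $\hat\bP_J$ be the laws on $J$ of the exact and the estimated solution, both started from $\rho_a$, and set
\begin{equation}\label{eq-def}
\KL(\alpha,\beta,\epsilon)=\sup_J\KL[\bP_J\Vert\hat\bP_J],\qquad
\KL^\star(\alpha,\beta)=\inf_\epsilon\KL(\alpha,\beta,\epsilon).
\end{equation}
Appendix~\ref{app-endpoints} checks that path laws on the whole time interval give the same minimum.

\begin{theorem}\label{thm-main}
Fix $\mu^*$ and $\hat S$.
\begin{enumerate}
\item[(i)] $\KL^\star(\alpha,\beta)$ is the same for all schedules.
\item[(ii)] The infimum is attained at $\epsilon=\epsilon^\star$, and its value in $[0,\infty]$ is
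\begin{equation}\label{eq-value}
\KL^\star=\int_0^\infty\eta\,e(\eta)\,\rd\eta,\qquad
e(\eta)=\bE\big[\|(S_\eta-\hat S_\eta)(x_1+\eta z)\|_2^2\big].
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{Equivalence of schedules}\label{sec-equivalence}
\begin{proof}[Proof of Theorem~\ref{thm-main}(i)]
Introduce a new time, state and diffusion coefficient by
\[
\tau_t=-\eta_t^2\in(-\infty,0),\qquad Y_{\tau_t}=X_t/\beta_t,\qquad \kappa_{\tau_t}=\epsilon_t/\epsilon_t^\star .
\]
Since $\dot\tau_t=2\epsilon^\star_t/\beta_t^2$, the product rule turns \eqref{eq-sde} into
\begin{equation}\label{eq-product}
\rd\Big(\frac{X_t}{\beta_t}\Big)=\frac{1+\kappa_{\tau_t}}2\,F_{\eta_t}\Big(\frac{X_t}{\beta_t}\Big)\,\dot\tau_t\,\rd t+\sqrt{\kappa_{\tau_t}}\,\sqrt{\dot\tau_t}\,\rd W_t .
\end{equation}
The process $\int\sqrt{\dot\tau_t}\,\rd W_t$ is a Brownian motion $B$ in the time $\tau$. Hence
\begin{equation}\label{eq-free}
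\rd Y_\tau=\frac{1+\kappa_\tau}{2}\,F_{\sqrt{-\tau}}(Y_\tau)\,\rd\tau+\sqrt{\kappa_\tau}\,\rd B_\tau ,
\end{equation}
and starting $X$ from $\rho_a$ means starting $Y$ from $q_{\sqrt{-\tau}}$ at $\tau=\tau_a$. The schedule has disappeared from both the equation and the initial law.

The map $X\mapsto Y$ is a homeomorphism of path spaces, and it is the same map for $F=S$ and $F=\hat S$. It therefore preserves $\KL[\bP_J\Vert\hat\bP_J]$. Whatever the schedule, $\tau(J)$ ranges over all compact intervals in $(-\infty,0)$, and $\kappa$ ranges over all locally bounded nonnegative Borel functions on $(-\infty,0)$. So \eqref{eq-def} is the same optimization problem for every schedule.
\end{proof}

\begin{remark}\label{rem-other}
The only property of KL used here is invariance under bimeasurable bijections. Part (i) thus holds, with the same proof, for the reversed KL, total variation, and every other $f$-divergence or R\'enyi divergence, whether or not a formula for the minimum is available.
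\end{remark}

\subsection{The optimal diffusion coefficient}\label{sec-value}
To evaluate the minimum, we use two standard facts about the equation $\rd Y_\tau=f_\tau(Y_\tau)\,\rd\tau+\sigma_\tau\,\rd B_\tau$ on a compact interval. Here $f$ is regular and $\sigma\ge0$ is a bounded Borel function of time.

\emph{Fokker--Planck.} Suppose a weakly continuous curve of probability densities satisfies $\partial_\tau p=-\nabla\cdot(fp)+\frac12\sigma^2\Delta p$ and $\iint\|f\|_2\,p<\infty$. Then the equation has a non-explosive solution with marginals $p_\tau$ \cite[Theorem 2.5]{Trevisan}. As $f$ is regular, it is the only solution with that initial law.

\emph{Girsanov.} Let $\bP$ and $\hat\bP$ be the laws of non-explosive solutions with regular drifts $f$ and $\hat f$ and a common initial law. Then
\begin{equation}\label{eq-girsanov}
\KL[\bP\Vert\hat\bP]=\int\frac{\bE_{\bP}\|(f_\tau-\hat f_\tau)(Y_\tau)\|_2^2}{2\sigma_\tau^2}\,\rd\tau ,
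\end{equation}
with $0/0=0$ and $c/0=\infty$ for $c>0$. See \cite[Chapter 7]{LS} and \cite{Leonard}; Appendix~\ref{app-girsanov} proves the version stated here.

\begin{proof}[Proof of Theorem~\ref{thm-main}(ii)]
Let $p_\tau=q_{\sqrt{-\tau}}$. The heat equation and $Sp=\nabla p$ give
\[
\partial_\tau p=-\tfrac12\Delta p=-\tfrac{1+\kappa}2\,\nabla\cdot(Sp)+\tfrac\kappa2\,\Delta p ,
\]
and $\int\|S_\eta\|_2\,q_\eta\le\sqrt d/\eta$ by Tweedie's formula. So the exact solution of \eqref{eq-free} has marginals $p_\tau$ for every $\kappa$. By \eqref{eq-girsanov} and $(1+\kappa)^2\ge4\kappa$,
\[
\KL(\alpha,\beta,\epsilon)=\frac12\int_{-\infty}^0\frac{(1+\kappa_\tau)^2}{4\kappa_\tau}\,e(\sqrt{-\tau})\,\rd\tau
\;\ge\;\frac12\int_{-\infty}^0e(\sqrt{-\tau})\,\rd\tau=\int_0^\infty\eta\,e(\eta)\,\rd\eta .
\]
Equality holds for $\kappa\equiv1$, that is, for $\epsilon=\epsilon^\star$.
\end{proof}

\begin{remark}[The constant]
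The formula in \cite{CVX} is twice \eqref{eq-value}. The Girsanov weight is taken there to be $1/(2\epsilon_t)$, whereas the noise $\sqrt{2\epsilon_t}\,\rd W_t$ gives $1/(4\epsilon_t)$. This affects neither the minimizer nor the equivalence, and our constant agrees with \cite[Section 4]{DFD}.

As a check, let $\mu^*=\sfN(0,1)$ and let $\hat S$ be the exact score for the target $\sfN(m,1)$. Then $e(\eta)=m^2/(1+\eta^2)^2$, and \eqref{eq-value} equals $m^2/2$. This is the divergence between Brownian motions started from the two targets, whose time reversals solve \eqref{eq-free} with $\kappa\equiv1$.
\end{remark}

\section{Minimizers of the Averaged Squared Lipschitzness}\label{sec-lip}

The numerical criterion of \cite{CVX} is $A_2=\int_0^1\bE\|\nabla b_t(I_t)\|_2^2\,\rd t$. In this section, $\alpha$ and $\beta$ are continuous on $[0,1]$, positive and $C^1$ on $(0,1)$, and satisfy $\alpha_0=\beta_1=1$ and $\alpha_1=\beta_0=0$. We do not ask for derivatives at the endpoints, since the minimizers in \cite{CVX} do not have them. Both results below rest on the Cauchy--Schwarz inequality
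\begin{equation}\label{eq-cs}
\int_0^1\dot g_t^2\,\rd t\ge(g_1-g_0)^2,\qquad\text{with equality exactly for affine }g.
\end{equation}

\subsection{Gaussians}
We choose the schedule so that the affine function $\lambda\mapsto\alpha_t^2+\beta_t^2\lambda$ is a chord of $\lambda\mapsto\lambda^t$.

\begin{proposition}
Let $\mu^*=\sfN(0,M)$ with $M\ne\mathrm I$ positive definite. Let $[\ell,L]$ be the smallest interval containing $1$ and the spectrum of $M$. Then $\min A_2=\frac14\|\log M\|_2^2$. The minimum is attained by
\begin{equation}\label{eq-chord}
\alpha_t^2=\frac{L\ell^t-\ell L^t}{L-\ell},\qquad\beta_t^2=\frac{L^t-\ell^t}{L-\ell},
\end{equation}
for which $\|\nabla b_t\|_2=\frac12\|\log M\|_2$ at all times.
\end{proposition}

\begin{proof}
Put $v_t(\lambda)=\alpha_t^2+\beta_t^2\lambda$. Gaussian conditioning gives $b_t(x)=\frac12\dot v_t(M)v_t(M)^{-1}x$, so $\|\nabla b_t\|_2$ is the maximum of $\frac12|\partial_t\log v_t(\lambda)|$ over the eigenvalues $\lambda$ of $M$. The lower bound is \eqref{eq-cs} for $g_t=\frac12\log v_t(\lambda)$.

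Under \eqref{eq-chord}, each $v_t(\lambda)$ is a convex combination of $\ell^t$ and $L^t$ with weights independent of $t$. Its logarithmic derivative thus lies in $[\log\ell,\log L]$, and equals $\log\lambda$ when $\lambda$ is an endpoint. Hence $\|\nabla b_t\|_2=\frac12\|\log M\|_2$.
\end{proof}

The case $L=1$ is \cite[Proposition 3.9]{CVX}. If $M=\mathrm I$, any schedule with $\alpha_t^2+\beta_t^2=1$ has $b_t=0$.

\subsection{Gaussian mixtures}
Let $\mu^*=p\,\sfN(M,1)+(1-p)\,\sfN(-M,1)$ with $M>0$ and $0<p<1$, and define $h$ by $e^{2h}=p/(1-p)$. Put $\xi_u=\sqrt{1-u^2}\,z+ux_1$ and
\[
U_u=\xi_u\tanh(h+uM\xi_u),\qquad V_u=\sech^4(h+uM\xi_u),
\]
\[
G(u)=\bE V_u,\qquad H(u)=\int_0^uw\sqrt{G(w)}\,\rd w,\qquad C(u)=\frac{\mathrm{Cov}(U_u,V_u)}{\bE U_u\,\bE V_u}.
\]
The next statement is \cite[Proposition 3.6]{CVX}, where the ratio $C$ is written $\mathrm{Corr}$.

\begin{proposition}
Among schedules with $\alpha_t^2+\beta_t^2=1$, the unique minimizer of $A_2$ is given by $H(\beta_t)=tH(1)$. On $(0,1)$ it satisfies
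\begin{equation}\label{eq-el}
-\dot\beta_t^2\beta_t-\ddot\beta_t\beta_t^2+2M^2\dot\beta_t^2\beta_t^3\big(1+\tfrac34C(\beta_t)\big)=0 .
\end{equation}
With $C$ replaced by $0$, this equation is solved by $\beta_t=M^{-1}\sqrt{-\log(1+(e^{-M^2}-1)t)}$.
\end{proposition}

\begin{proof}
Write $x_1=sM+z'$, where $s=\pm1$ labels the mode and $z'\sim\sfN(0,1)$ is independent of $(s,z)$. Then $I_t=\beta_tMs+\zeta_t$, where $\zeta_t=\alpha_tz+\beta_tz'$ has constant variance $1$. So $\dot\zeta_t$ is independent of $(s,\zeta_t)$, and Bayes' rule gives
\[
b_t(x)=\dot\beta_tM\,\bE[s\mid I_t=x]=\dot\beta_tM\tanh(h+\beta_tMx).
\]
Therefore $A_2=M^4\int_0^1(\frac{\rd}{\rd t}H(\beta_t))^2\,\rd t$. Since $H'>0$ on $(0,1]$, the first claim follows from \eqref{eq-cs}.

The density of $\xi_u$ relative to $\sfN(0,1)$ is $e^{-u^2M^2/2}\cosh(h+uMx)/\cosh h$. Hence $G(u)=e^{-u^2M^2/2}\,\bE[\sech^3(h+uMz)]/\cosh h$. Differentiating, and using $\bE U_u=\bE[\xi_us]=uM$, we get
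\[
\frac{G'(u)}{G(u)}=-uM^2-3M\,\frac{\bE[U_uV_u]}{\bE V_u}=-uM^2\big(4+3C(u)\big).
\]
Equation \eqref{eq-el} now says that the constant $\dot\beta_t\beta_t\sqrt{G(\beta_t)}$ has zero logarithmic derivative. Dropping $C$ amounts to replacing $G$ by a multiple of $e^{-2u^2M^2}$, and so $H$ by a multiple of $1-e^{-u^2M^2}$. Solving $H(\beta_t)=tH(1)$ then gives the last formula.
\end{proof}

\section{Conclusions}
A scalar schedule is a choice of coordinates for the single family of equations \eqref{eq-free}. For a fixed estimator, no criterion that is invariant under changes of coordinates can prefer one schedule to another once the diffusion coefficient is free. The KL in path space is one such criterion. The averaged squared Lipschitzness does depend on the coordinates, which is why it can select a schedule.

\appendix

\section{Girsanov's Formula for the KL}\label{app-girsanov}
We recall the standard argument for \eqref{eq-girsanov} on an interval $[a,b]$, to confirm that it allows $\sigma$ to vanish and both sides to be infinite. Write $\delta_\tau=(f_\tau-\hat f_\tau)(Y_\tau)$.

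\emph{Lower bound.} We may assume $\bP\ll\hat\bP$, so that stochastic integrals defined under $\hat\bP$ are also valid under $\bP$. Set
\[
w=\frac{\delta\,\mathbf 1_{\{\|\delta\|_2\le n\}}}{\sigma^2+1/n},\qquad
\Phi=\int_a^b w\cdot(\rd Y-\hat f\,\rd\tau)-\frac12\int_a^b\sigma^2\|w\|_2^2\,\rd\tau .
\]
As $w$ is bounded, $\bE_{\hat\bP}e^\Phi=1$. The entropy inequality $\KL[\bP\Vert\hat\bP]\ge\bE_\bP\Phi-\log\bE_{\hat\bP}e^\Phi$ gives
\[
\KL[\bP\Vert\hat\bP]\ge\bE_\bP\int_a^b\Big(w\cdot\delta-\frac{\sigma^2}2\|w\|_2^2\Big)\rd\tau
\ge\bE_\bP\int_a^b\frac{\|\delta\|_2^2\,\mathbf 1_{\{\|\delta\|_2\le n\}}}{2(\sigma^2+1/n)}\,\rd\tau .
\]
Let $n\to\infty$ and use monotone convergence. This half does not require the initial laws to agree.

\emph{Upper bound.} Suppose the right side of \eqref{eq-girsanov} is finite. Put $u=\delta/\sigma$ where $\sigma>0$ and $u=0$ elsewhere. Then $\delta=\sigma u$ almost everywhere under $\rd\tau\otimes\bP$, and $\bE_\bP\int_a^b\|u\|_2^2\,\rd\tau<\infty$. Define
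\[
Z_\tau=\exp\Big(-\int_a^\tau u\cdot\rd B-\frac12\int_a^\tau\|u\|_2^2\Big),\qquad
E_n=\Big\{\int_a^b\|u\|_2^2<n\Big\}.
\]
Both are determined by the path $Y$. Stop $Z$ when $\int_a^\tau\|u\|_2^2$ reaches $n$. By the theorems of Novikov and Girsanov, the stopped density defines a probability under which $Y$ solves the equation with drift $\hat f$ up to that time. Pathwise uniqueness then gives $\hat\bP=Z_b\,\bP$ on $E_n$. Since $\bP(\bigcup_nE_n)=1$, we have $\bP\ll\hat\bP$ and
\[
\KL[\bP\Vert\hat\bP]=-\bE_\bP\log Z_b=\frac12\,\bE_\bP\int_a^b\|u\|_2^2\,\rd\tau .
\]

\section{Path Laws on the Whole Time Interval}\label{app-endpoints}
The laws $\bP_J$ are consistent, so they define the law $\bP$ on $C((0,1);\bR^d)$ of the exact solution with marginals $\rho_t$.

\begin{proposition}
For every $\epsilon$, the law $\hat\bP$ of any solution of the estimated SDE on $(0,1)$ satisfies $\KL[\bP\Vert\hat\bP]\ge\KL^\star$. If $\KL^\star<\infty$ and $\epsilon=\epsilon^\star$, equality holds for a solution $\hat X$ such that $\KL[\rho_t\Vert\mathrm{Law}(\hat X_t)]\to0$ as $t\to0$.
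\end{proposition}

\begin{proof}
For the first claim, restrict both laws to $J$, apply the lower bound of Appendix~\ref{app-girsanov}, and let $J$ exhaust $(0,1)$.

For the second, let $u_t$ be the exact drift minus the estimated drift at $X_t$, divided by $\sqrt{2\epsilon^\star_t}$. Then $\frac12\bE_\bP\int_0^1\|u\|_2^2=\KL^\star<\infty$. So $Z_t=\exp(-\int_0^tu\cdot\rd W-\frac12\int_0^t\|u\|_2^2)$ is a positive supermartingale with $\bE Z_t\le1$, and $Z_t\to1$ almost surely as $t\to0$.

On $J=[a,b]$, the process $u$ is bounded along every continuous path. The sets $E_n$ of Appendix~\ref{app-girsanov} therefore cover the path space, and $\bE[Z_b/Z_a]=1$. Thus $Z$ is a martingale, and Fatou's lemma as $t\to0$ shows that its mean is $1$.

The measures $Z_t\,\bP$ on paths up to time $t$ are consistent. They define a law $\hat\bP$, which solves the estimated SDE by Girsanov's theorem. The divergence between the two laws up to time $t$ is $\frac12\bE_\bP\int_0^t\|u\|_2^2$. It increases to $\KL[\bP\Vert\hat\bP]=\KL^\star$ as $t\to1$. It also bounds $\KL[\rho_t\Vert\mathrm{Law}(\hat X_t)]$ and tends to $0$ as $t\to0$.
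\end{proof}

For the schedules of \cite{CVX}, Pinsker's inequality now shows that $\hat X_t\to\sfN(0,\mathrm I)$ in law as $t\to0$, which is the initial condition prescribed there. Whenever both processes extend continuously to an endpoint, including it leaves the divergence unchanged, because the limit is a measurable function of the path on $(0,1)$.

\end{document}
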